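# The Complexity of Exploration by Randomized Planning in Linear Kernel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling turns reinforcement learning into planning: draw a model, solve it, and follow the solution. We determine the worst-case cost of this reduction when the transition kernel is an unknown mixture of $d$ known kernels and the horizon is $H$. If each planning problem contains one sampled parameter per step, the number of episodes and planner calls needed to learn is $\exp(\Theta(\sqrt{H\log d}))$. The lower bound allows any prior, any variance inflation and any adaptive choice of parameters. The upper bound is attained by least-squares value iteration with rare but very large Gaussian perturbations. Already for $d=2$, we give an explicit family in which planning takes polynomial time for every parameter while learning is NP-hard. If instead each Bellman backup may take the better of two samples, polynomial regret is achievable. Optimistic sampling therefore changes what randomized planning can learn efficiently.

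## 1. Introduction

An agent in an unknown environment must decide where to gather information. Methods based on Upper Confidence Bounds (UCB) do so by solving a planning problem modified by bonuses or confidence sets. Thompson Sampling (TS) asks for less. It draws one parameter and hands it to an ordinary planner (Strens, 2000; Osband et al., 2013; 2016). Much of its appeal is the prospect that whoever can plan can also learn.

Several results support this prospect. In linear bandits, one optimization per round gives polynomial worst-case regret (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017), and even the minimax rate (Gopalan, 2026). In tabular Markov Decision Processes (MDPs), one perturbed planning problem per episode suffices (Russo, 2019). In linear kernel MDPs, posterior sampling has nearly minimax *Bayesian* regret (Goo & Hong, 2026).

For worst-case regret in linear kernel MDPs, Ishfaq et al. (2021a) proposed Randomized Least Squares Policy Optimization (RLSPO). Its critic departs from the TS template. It draws $M=\Theta(d\log(1/\delta))$ parameters and keeps the most favorable one separately at every state-action pair. This *optimistic sampling* was introduced to get past a difficulty in the analysis. That leaves a basic question: is it needed, or can one learn by planning in one sampled model at a time?

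We answer this question. Our contributions are the following.

- Every learner that plans with one parameter per step needs $\exp(\Omega(\sqrt{H\log d}))$ episodes or oracle calls. For an explicit family with polynomial-time planning, no polynomial-time learner of any kind exists unless $\mathrm{NP}=\mathrm{RP}$.
- The exponent is tight up to a constant. A new perturbation law learns with $\exp(O(\sqrt{H\log d}))$ episodes and one planning problem per episode.
- Two samples per backup give polynomial regret. With $O(\log H)$ samples we recover the $\widetilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T)$ rate of RLSPO. The samples must be allowed to leave the set of valid models, since otherwise the cost is exponential.

## 2. Background

We write $\Delta_d$ for the probability simplex in $\mathbb R^d$, $\|x\|_A=\sqrt{x^\top Ax}$, and $[y]_u=\max\{0,\min\{y,u\}\}$. For $\nu\in\mathbb R^d$ and $X\subseteq[d]$, let $\nu(X)=\sum_{j\in X}\nu_j$. The letters $c,C$ denote positive absolute constants, and $\widetilde{\mathcal O}$ hides logarithmic factors. Appendix A recalls the episodic protocol.

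### 2.1. Linear Function Approximation in RL

**Assumption 2.1** (Linear kernel MDP; Ayoub et al., 2020; Zhou et al., 2021)**.** There are feature maps $\psi,\varphi$ of dimension at most $d$ and unknown vectors $\mu_h,w_h$ of norm at most $\sqrt d$ such that
$$\mathbb P_h(s'\mid s,a)=\langle\psi(s,a,s'),\mu_h\rangle,\qquad r_h(s,a)=\langle\varphi(s,a),w_h\rangle .$$
Let $\phi_V(s,a)=\sum_{s'}\psi(s,a,s')V(s')$. We assume $\|\varphi\|_2\le1$, and $\|\phi_V\|_2\le\sqrt d\,\max_sV(s)$ for all $V\ge0$.

With $z_V=(\varphi,\phi_V)$ and $\theta_h=(w_h,\mu_h)$, we have $r_h+\mathbb P_hV=\langle z_V,\theta_h\rangle$. Our lower bounds hold in the most basic special case.

**Definition 2.2** (Mixture MDP; cf. Modi et al., 2020)**.** In a *mixture MDP*, the coordinates of $\psi$ are $d$ transition kernels, called base kernels, and $\mu_h\in\Delta_d$. The reward is known, so $\varphi=r$ and $w_h=1$. The initial state $s_1$ is fixed.

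### 2.2. Planning with Sampled Parameters

**Definition 2.3** (Planner)**.** A *query* consists of a finite nonempty set $\Theta_h$ of real parameter vectors and a nondecreasing *link* $\chi_h:\mathbb R\to\mathbb R$ for each $h\in[H]$. It defines $V_{H+1}=0$ and
$$Q_h(s,a)=\chi_h\Big(\max_{\theta\in\Theta_h}\langle z_{V_{h+1}}(s,a),\theta\rangle\Big),\qquad V_h(s)=\max_aQ_h(s,a).\tag{2.1}$$
A *planner call* takes a query and any $(h,s,a)$. It returns $Q_h(s,a)$, the vector $z_{V_{h+1}}(s,a)$, and a greedy action at $s$, with ties broken in a fixed order. The query has *$M$ samples* if $|\Theta_h|\le M$ for all $h$.

The link covers truncation, shifts and rescaling. Posterior sampling is the case $M=1$ with valid parameters and the identity link. Randomized least-squares value iteration (RLSVI) is the case $M=1$ with Gaussian parameters. Larger $M$ gives the greedy version of the backup in RLSPO.

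**Definition 2.4** (Learner)**.** An *$M$-sample learner* has unlimited computation and may, in any order:

1. play an episode, choosing its actions by any rule;
2. look up $\varphi(s,a)$ and all of $\psi(s,a,\cdot)$ at any pair $(s,a)$;
3. call the planner on any $M$-sample query.

Its *cost* is the number of episodes and look-ups plus $M$ times the number of calls.

## 3. Algorithms

Both algorithms use value-targeted regression (Ayoub et al., 2020). Given earlier pairs $(x_i,y_i)$, the *ridge statistics* are $\Sigma=I+\sum_ix_ix_i^\top$ and the estimate $\Sigma^{-1}\sum_ix_iy_i$. Each episode uses a single query and at most $2H$ calls to it.

**Algorithm 1** Planning with Sparse Noise (one sample, mixture MDPs)

1. Set $p=\frac12\sqrt{(\log d)/H}$, $\Lambda=d^{7/p}-1$, $\beta=C\sqrt{d\log(2HK)}$ and $\sigma=4\Lambda\beta$.
2. **For** episode $k=1,\dots,K$ **do** lines 3–7.
3. For each $h$, compute the ridge statistics $(\Sigma_h,\widehat\mu_h)$ of step $h$. Let $\mathcal C_h=\{\nu\in\Delta_d:\|\nu-\widehat\mu_h\|_{\Sigma_h}\le\beta\}$, or $\mathcal C_h=\Delta_d$ if this set is empty.
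4. Let $m_h=\frac1d\sum_{j=1}^d\nu^{(j)}$, where $\nu^{(j)}$ maximizes the $j$-th coordinate over $\mathcal C_h$.
5. Independently draw $\tau$ uniformly from $\{0,\dots,H\}$ and, for each $h$, draw $B_h\sim\mathrm{Bernoulli}(p)$ and $\xi_h\sim\mathcal N(0,\sigma^2\Sigma_h^{-1})$.
6. Form the query with links $[\,\cdot\,]_1$ whose single parameter at step $h$ is
$$(1/H,\ m_h)\ \text{ if }h>\tau,\qquad(0,\ \xi_h)\ \text{ if }h=\tau,\qquad(0,\ m_h+B_h\xi_h)\ \text{ if }h<\tau .$$
7. Play its greedy policy. At step $h$, record the pair $\big(\phi_{V_{h+1}}(s_h,a_h),\,V_{h+1}(s_{h+1})\big)$.
8. **Output** the optimal policy $\widehat\pi$ of the model $(m_h)_{h\le H}$ from a uniformly random episode.

**Choice of Center.** Whenever $\mu_h\in\mathcal C_h$, line 4 ensures $\mu_h\le d\,m_h$ coordinatewise. Backing up a nonnegative function with $m_h$ in place of $\mu_h$ therefore loses at most a factor $d$.

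**Exploration with Sparse Noise.** Step $\tau$ turns uncertainty into a nonnegative signal, which must be carried back to the initial state. Without noise, the signal may shrink by a factor $d$ at every step. A large perturbation restores it if its sign is favorable and may erase it otherwise. Perturbing about once every $1/p$ steps balances these two losses.

**Algorithm 2** Planning with Paired Samples ($M=2J$ samples, linear kernel MDPs)

1. Set $\beta=CH\sqrt{d\log(2dHK)}$ and $\sigma=4H^{1/J}\beta$.
2. **For** episode $k=1,\dots,K$ **do** lines 3–5.
3. Receive $s_1^k$. For each $h$, compute the ridge statistics $(\Sigma_h,\widehat\theta_h)$ and draw independent $\xi_h^1,\dots,\xi_h^J\sim\mathcal N(0,\sigma^2\Sigma_h^{-1})$.
4. Form the query with $\Theta_h=\{\widehat\theta_h\pm\xi_h^j:j\in[J]\}$ and links $[\,\cdot\,]_{2(H-h+1)}$.
5. Play its greedy policy. At step $h$, record the pair $\big(z_{V_{h+1}}(s_h,a_h),\,r_h(s_h,a_h)+V_{h+1}(s_{h+1})\big)$.

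**Optimistic Sampling with Two Samples.** A pair of opposite perturbations adds $|\langle z_V,\xi\rangle|$ to the backup. Kitamura et al. (2026) used this idea to obtain optimism in expectation for linear bandits. The factor $H^{1/J}$ makes that property survive truncation.

## 4. Main Results

Our main theorem gives the complexity of learning with one sample.

**Theorem 4.1.** Let $H\ge6$ and $2\le d\le e^H$.

(a) On every mixture MDP, Algorithm 1 satisfies
$$\mathbb E\big[V_1^*(s_1)-V_1^{\widehat\pi}(s_1)\big]\le e^{C\sqrt{H\log d}}\,\frac{\log(2K)}{\sqrt K}.$$

(b) For every one-sample learner of cost at most $N$, there is a mixture MDP with $V_1^*(s_1)=1$ and at most $2^d+1$ actions on which
$$\Pr(\text{the learner ever receives a nonzero reward})\le CNe^{-c\sqrt{H\log d}}.$$

To apply (b) to a learner that outputs a policy, let it run that policy in one more episode. Thus, for $H$ above an absolute constant, the least cost of reaching expected suboptimality $1/10$ with one sample is $\exp(\Theta(\sqrt{H\log d}))$.

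The obstruction remains when the learner is given a full description of the features.

**Theorem 4.2.** To every 3-CNF formula $f$ on $v$ variables one can associate two base kernels and a reward, with five actions and horizon $H=2v^2+v+2$, such that the following hold.

(a) Given $f$, look-ups and one-sample planner calls can be answered exactly in polynomial time. This holds for all rational parameters, valid or not, with or without truncation to rational intervals.

(b) Suppose a randomized algorithm receives $f$ and runs in time $t(H)$. Suppose that for every $f$ and all unknown mixture weights, its last episode has expected return within $1/10$ of optimal. If $t$ is polynomial, then $\mathrm{NP}=\mathrm{RP}$. If $t(H)=2^{o(\sqrt H)}$, then 3-SAT has a randomized $2^{o(v)}$-time algorithm, contradicting the randomized exponential time hypothesis.

A second sample removes the obstruction.

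**Theorem 4.3.** Under Assumption 2.1, for $M=2J$ with $1\le J\le1+\log H$, and for adaptively chosen initial states, Algorithm 2 satisfies
$$\mathbb E[\mathrm{Regret}(K)]=\widetilde{\mathcal O}\big(d^{3/2}H^{3/2+2/M}\sqrt T\big).$$

Finally, additional samples do not suffice if they must be valid models. Call a query *valid* if its links are the identity and all its parameters lie in $\{1\}\times\Delta_d$.

**Proposition 4.4.** Let $d=2n$ and $H=n+2$. For every $M$ and every $M$-sample learner of cost at most $N$ that makes only valid queries, there is a mixture MDP on which each episode has expected regret at least $\frac18(1-2Ne^{-n/8})$.

**Remark 4.5.** The difference between TS and UCB is usually described as a factor $\sqrt d$, on the basis of linear bandits (Hamidi & Bayati, 2020; Ishfaq et al., 2021a, Remark 4.2). UCB has polynomial regret in mixture MDPs, so with one sample the difference is superpolynomial in $H$. Theorem 4.1(b) covers posterior sampling, RLSVI, ensemble sampling, and any scheme that solves many sampled models and picks among the solutions. It is consistent with Bayesian guarantees, which average over the prior.

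**Remark 4.6.** Theorem 4.1(b) does not apply to stronger oracles, such as planning with arbitrary state-dependent bonuses. Theorem 4.2 shows that, unless $\mathrm{NP}=\mathrm{RP}$, any oracle sufficient for polynomial-time learning is intractable on some family where planning is easy.

### 4.1. Proof and key lemmas

The upper bound measures the exploration signal on a logarithmic scale. Define
$$U(y)=\frac{\log(1+\Lambda y)}{\log(1+\Lambda)},\qquad y\in[0,1].$$
This function is increasing and concave, and $y\le U(y)\le\Lambda y$. On this scale, a step retains a fraction $1-p$ of the signal.

**Lemma 4.7** (Sparse noise preserves the signal)**.** In Algorithm 1, suppose $\|\mu_h-\widehat\mu_h\|_{\Sigma_h}\le\beta$. Then for every fixed $V:\mathcal S\to[0,1]$ and every $(s,a)$,
$$\mathbb E_{B_h,\xi_h}\,U\big([\langle\phi_V(s,a),m_h+B_h\xi_h\rangle]_1\big)\ge(1-p)\,\mathbb P_h(U\circ V)(s,a).$$

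The next lemma plays the same role for Algorithm 2.

**Lemma 4.8** (Optimism under truncation)**.** Let $G=\max_{j\le J}|g_j|$ for independent standard Gaussians $g_j$, and let $\kappa=4H^{1/J}$. If $u\le2H$, $0\le y\le u-1$ and $b\ge0$, then $\mathbb E\,[y+b(\kappa G-1)]_u\ge y$.

For the lower bounds, we put a combination lock behind a password and add a public *ladder*. The ladder is almost impossible to climb in the real MDP. Yet a query that amplifies the lock's value without guessing its combination amplifies the ladder at least as much.

**Definition 4.9** (Lock and ladder)**.** Fix positive integers $v,n,\ell$, a number $\rho\in(0,1)$, an alphabet $\Gamma$, and a predicate $f:\Gamma^v\to\{0,1\}$. Each password $x\in\Gamma^v$ is assigned nonempty proper subsets $X_1(x),\dots,X_n(x)$ of $[d]$. The horizon is $v+n+2$, and states include the step index.

In the first $v$ steps the agent writes a password $x$, and the state records the prefix written so far. The next step, the *check*, leads to the lock state $L_x$ if $f(x)=1$ and to $N_0$ otherwise. Then come $n$ *gates*, whose states are the rungs $N_0,\dots,N_\ell$ and all lock states. The actions at gate $i$ are:

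| Action | Available at | Next state |
|---|---|---|
| drop | every state | $N_0$ |
| start | every state | $N_1$ with probability $\rho$, else $N_0$ |
| stay | $N_j$, $j\ge1$ | $N_j$ |
| climb | $N_j$, $1\le j<\ell$ | $N_{j+1}$ with probability $\rho$, else $N_0$ |
| test $X$, for $\emptyset\ne X\subsetneq[d]$ | $N_\ell$ | $N_\ell$ under the base kernels in $X$, else $N_0$ |
| try | $L_x$ | $L_x$ under the base kernels in $X_i(x)$, else $N_0$ |

The base kernels agree except on *test* and *try*. At the last step, one designated action pays $1$ at $N_\ell$ and at the lock states. All other rewards are $0$. Spare actions duplicate existing ones, so $\max\{|\Gamma|,2^d+1\}$ actions suffice.

If $f(x)=1$ and the true weights at each gate $i$ are supported on $X_i(x)$, then the optimal value is $1$.

Fix a one-sample query and a password $x$. Let $\nu$ be the query's transition parameter at gate $i$, and let $t=\nu([d])$. Call the gate

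- *fatal* if $\nu(X_i(x))\le0$;
- *tame* if $0<\nu(X_i(x))\le t$, and *weak* if moreover $\nu(X_i(x))\le\rho t$;
- *wild* if it is neither fatal nor tame.

The query *hides* $x$ if some gate is fatal, or if some run of consecutive tame gates contains $\ell$ weak gates.

**Lemma 4.10** (Hiding)**.** If a query hides $x$, its value function satisfies $V(L_x)=V(N_0)$ at the first gate.

The equality is exact, so such a call reveals nothing about $f(x)$. The proof only compares values, which is why arbitrary links are allowed. A ladder of height $\ell$ is climbed with probability $d^{-\Omega(\ell)}$, and it forces a query to make a correct guess every $O(\ell)$ gates. Balancing $d^{\ell}$ against $2^{H/\ell}$ gives the exponent. Full proofs are in Appendices D and E.

## 5. Conclusion and future work

In mixture MDPs, learning does not reduce in polynomial time to planning in a single model. The best such reduction costs $\exp(\Theta(\sqrt{H\log d}))$, while a choice between two samples inside each backup makes the cost polynomial.

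Our one-sample upper bound concerns the returned policy. We do not know whether one sample also permits regret $\exp(O(\sqrt{H\log d}))\sqrt K$. We also do not claim that the polynomial in Theorem 4.3 is optimal.

## A. Background in Episodic Reinforcement Learning

The state and action spaces are finite but may be arbitrarily large. An episode has $H$ steps. At step $h$ the agent sees $s_h$, plays $a_h$, receives $r_h(s_h,a_h)\in[0,1]$, and moves to $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$.

We write $\mathbb P_hV(s,a)$ for the expectation of $V$ at the next state. The true value of a policy is $V_h^\pi$, and $\pi^*$ is a deterministic optimal policy with value $V_h^*$. Expectations $\mathbb E_\pi$ are over trajectories of $\pi$ in the true MDP. Over $K$ episodes, $T=HK$ and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).$$

## B. Related Work

**Randomized value functions.** Worst-case bounds for RLSVI are known in tabular MDPs (Russo, 2019) and, with default values at poorly covered features, in linear MDPs (Zanette et al., 2020). There the noise acts as an additive reward. In a linear kernel MDP it multiplies the next value function, and Theorem 4.1(b) exploits this difference.

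**Optimistic sampling.** Merging several posterior samples into one planning problem goes back to Asmuth et al. (2009). Agrawal & Jia (2017) and Tiapkin et al. (2022) obtained tabular worst-case bounds in this way. Ishfaq et al. (2021a;b) used the idea with function approximation. These works show that several samples are sufficient. We are not aware of an earlier proof that more than one is necessary for every sampling rule.

**Lower bounds.** Hamidi & Bayati (2020) and Zhang (2022) exhibit failures of particular versions of TS. Kane et al. (2022) embed satisfiability in RL with linear optimal value functions, and we follow them in letting the unknown parameter encode an assignment. Golowich et al. (2024) separate exploration from regression. Our separation is from planning, it holds for mixtures of two known kernels, and it has a matching algorithm.

| Planner | Cost of learning a mixture MDP | Result |
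|---|---|---|
| Valid parameters, any $M$ | $e^{\Omega(H)}$ when $d=2H-4$ | Proposition 4.4 |
| Arbitrary parameters, $M=1$ | $e^{\Theta(\sqrt{H\log d})}$ | Theorem 4.1 |
| Arbitrary parameters, $M=2$ | $\mathrm{poly}(d,H)$ | Theorem 4.3 |

Table 1: Worst-case cost of reaching expected suboptimality $1/10$.

## C. Concentration Bounds

**Lemma C.1** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11)**.** Let $x_1,\dots,x_K\in\mathbb R^D$ be predictable with $\|x_k\|_2\le L$. Suppose $y_k-\langle x_k,\theta\rangle$ is conditionally centered and $R$-sub-Gaussian. Let $(\Sigma_k,\widehat\theta_k)$ be the ridge statistics of the first $k-1$ pairs, and put $\Upsilon=D\log(1+KL^2/D)$. With probability at least $1-\delta$, for all $k\le K$,
$$\|\widehat\theta_k-\theta\|_{\Sigma_k}\le\|\theta\|_2+R\sqrt{\Upsilon+2\log(1/\delta)}.$$
Moreover, $\sum_{k}\min\{1,\|x_k\|_{\Sigma_k^{-1}}^2\}\le2\Upsilon$ always holds.

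In both algorithms $V_{h+1}$ is fixed before the episode is played, so the lemma applies at each step $h$.

- For Algorithm 1, take $D=d$, $L=\sqrt d$ and $R=1/2$.
- For Algorithm 2, take $D\le2d$, $L=3\sqrt dH$ and $R=H$.

Let $\mathcal G_k$ be the event that, at the start of episode $k$, every step's estimation error is at most $\beta$ in the norm of $\Sigma_h$. Choose $\delta=1/(HK)$ and a large enough constant in $\beta$. Then $\Pr(\mathcal G_k)\ge1-1/K$. The event $\mathcal G_k$ is determined before the perturbations of episode $k$ are drawn.

We will also use the following consequence of Cauchy–Schwarz. If $A_k\ge0$ and $\mathbb EA_k^2\le A^2$ for all $k$, then
$$\mathbb E\sum_{k=1}^KA_k\min\{1,\|x_k\|_{\Sigma_k^{-1}}\}\le A\sqrt{2K\Upsilon}.\tag{C.1}$$

## D. Upper Bounds

### D.1. Proof of Lemma 4.7

Write $\phi=\phi_V(s,a)\in[0,1]^d$, $y=\langle\phi,\mu_h\rangle$, $y'=\langle\phi,m_h\rangle$ and $\omega=\|\phi\|_{\Sigma_h^{-1}}$. Both $y$ and $y'$ lie in $[0,1]$.

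Since $\mu_h\in\mathcal C_h$, we have $d\,m_{h,j}\ge\nu_j^{(j)}\ge\mu_{h,j}$ for every $j$. Since $\mathcal C_h$ is convex, it contains $m_h$. Hence
$$y\le dy',\qquad|y-y'|\le\min\{1,2\beta\omega\}.\tag{D.1}$$

Recall that $\log(1+\Lambda)=7(\log d)/p$. If $y>y'$, then (D.1) and $\log d>1/2$ give
$$U(y)-U(y')=\frac p{7\log d}\log\frac{1+\Lambda y}{1+\Lambda y'}\le\frac p{7\log d}\min\{\log d,\ \Lambda(y-y')\}\le\frac p7\min\{1,\sigma\omega\}.$$

Let $q=[\langle\phi,m_h+B_h\xi_h\rangle]_1$. With probability $1-p$ we have $B_h=0$ and $q=y'$. A standard Gaussian exceeds $1$ with probability more than $1/7$. So with probability at least $p/7$ we have $B_h=1$ and $U(q)\ge q\ge\min\{1,\sigma\omega\}$. In all other cases $U(q)\ge0$. Therefore
$$\mathbb E\,U(q)\ge(1-p)U(y')+\big(U(y)-U(y')\big)^+\ge(1-p)U(y).$$
Finally, $y=\mathbb P_hV(s,a)$, so Jensen's inequality gives $U(y)\ge\mathbb P_h(U\circ V)(s,a)$. □

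### D.2. Proof of Theorem 4.1(a)

Fix an episode $k$ and condition on a history in $\mathcal G_k$. Let $\bar V$ and $\bar\pi$ be the value function and greedy policy of the query with $\tau=0$. Truncation is inactive in that query. Thus $H\bar V$ is the optimal value of the model $(m_h)$, and $\bar\pi$ is its optimal policy.

**Step 1: underestimation creates a signal.** Define
$$e_h=\mathbb E_{\pi^*}\big|\langle\phi_{\bar V_{h+1}}(s_h,a_h),\mu_h-m_h\rangle\big|.$$
For every $(s,a)$,
$$\bar V_h(s)\ge\frac{r_h(s,a)}H+\mathbb P_h\bar V_{h+1}(s,a)-\big|\langle\phi_{\bar V_{h+1}}(s,a),\mu_h-m_h\rangle\big|.$$
Summing along $\pi^*$ gives
$$\frac{V_1^*(s_1)}H-\bar V_1(s_1)\le\sum_{h=1}^He_h.\tag{D.2}$$

Condition on $\tau=h\ge1$. Then $V_{h+1}=\bar V_{h+1}$ and $Q_h=[\langle\phi_{\bar V_{h+1}},\xi_h\rangle]_1$. At every pair $(s,a)$, using (D.1) and $\sigma\ge2\beta$,
$$\mathbb E\,U(Q_h)\ge\tfrac17\min\big\{1,\sigma\|\phi_{\bar V_{h+1}}\|_{\Sigma_h^{-1}}\big\}\ge\tfrac17\big|\langle\phi_{\bar V_{h+1}},\mu_h-m_h\rangle\big|.$$
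Thus $\mathbb E\,\mathbb E_{\pi^*}U(V_h(s_h))\ge e_h/7$.

For $i<h$, the function $V_{i+1}$ is independent of $(B_i,\xi_i)$. Lemma 4.7 at the action $\pi_i^*(s)$ then gives
$$\mathbb E\,\mathbb E_{\pi^*}U(V_i(s_i))\ge(1-p)\,\mathbb E\,\mathbb E_{\pi^*}U(V_{i+1}(s_{i+1})).$$
Iterating and using $U(y)\le\Lambda y$, we obtain
$$e_h\le F\cdot\mathbb E[V_1(s_1)\mid\tau=h],\qquad\text{where }F=7\Lambda(1-p)^{-H}.\tag{D.3}$$

**Step 2: a signal leads to informative data.** Let $\phi_h=\phi_{V_{h+1}}(s_h,a_h)$ along the trajectory actually played, and put
$$W=\sum_{h=1}^HW_h,\qquad W_h=\big(2\beta+\|\xi_h\|_{\Sigma_h}\big)\min\big\{1,\|\phi_h\|_{\Sigma_h^{-1}}\big\}.$$
The policy is greedy, all values lie in $[0,1]$, and $\beta\ge1$. By Cauchy–Schwarz,
$$V_h(s_h)\le\mathbb P_hV_{h+1}(s_h,a_h)+W_h\quad(h<\tau),\qquad V_\tau(s_\tau)\le W_\tau\quad(\tau\ge1).$$
Hence $\mathbb E[V_1(s_1)\mid\tau=h]\le\mathbb E[W\mid\tau=h]$ for every $h\ge1$. When $\tau=0$, the same argument with the rewards included gives
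$$\bar V_1(s_1)-\frac{V_1^{\bar\pi}(s_1)}H\le\mathbb E[W\mid\tau=0].$$
Combining these bounds with (D.2) and (D.3),
$$V_1^*(s_1)-V_1^{\bar\pi}(s_1)\le HF\sum_{h=0}^H\mathbb E[W\mid\tau=h]=H(H+1)F\;\mathbb EW.$$

**Step 3: summation.** We have $\mathbb E\|\xi_h\|_{\Sigma_h}^2=\sigma^2d$. Average over $k$, charge $H$ when $\mathcal G_k$ fails, and apply (C.1) at each step. This yields
$$\mathbb E\big[V_1^*(s_1)-V_1^{\widehat\pi}(s_1)\big]\le\frac HK+H^2(H+1)F\,(2\beta+\sigma\sqrt d)\sqrt{\frac{2d\log(1+K)}K}.$$
Since $p\le1/2$, we have $(1-p)^{-H}\le e^{2pH}=e^{\sqrt{H\log d}}$. Also $\Lambda\le e^{14\sqrt{H\log d}}$. Because $\log2\le\log d\le H$, both $d$ and $H$ are at most $e^{C\sqrt{H\log d}}$. The claim follows. □

### D.3. Proof of Lemma 4.8

For $\alpha>0$ we have $\Pr(G<\alpha)\le\alpha^J$. Consider the difference $[y+b(\kappa G-1)]_u-y$.

- If $\kappa G<1$, it is at least $-\min\{b,2H\}\ge-2H\min\{b,1\}$. This has probability at most $\kappa^{-J}\le1/(4H)$.
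- If $\kappa G\ge2$, it is at least $\min\{b,1\}$. This has probability at least $1/2$, since $\kappa\ge4$.
- Otherwise it is nonnegative.

Its expectation is therefore nonnegative. □

### D.4. Proof of Theorem 4.3

Condition on a history in $\mathcal G_k$ and on $s_1^k$. Fix $(h,s,a)$ and the perturbations of the later steps. Put
$$u=2(H-h+1),\qquad y=(r_h+\mathbb P_hV_{h+1})(s,a)\in[0,u-1],\qquad b=\beta\|z_{V_{h+1}}(s,a)\|_{\Sigma_h^{-1}}.$$
The maximum in (2.1) is at least $y-b+\kappa bG$, with $G$ distributed as in Lemma 4.8. Hence $\mathbb E\,Q_h(s,a)\ge y$. Backward induction gives $\mathbb E\,V_1(s_1^k)\ge V_1^*(s_1^k)$.

Since $\pi^k$ is greedy,
$$V_1(s_1^k)-V_1^{\pi^k}(s_1^k)=\mathbb E_{\pi^k}\sum_{h=1}^H\big(Q_h-r_h-\mathbb P_hV_{h+1}\big)(s_h,a_h).$$
Each summand is at most $2H\le\beta$. By Cauchy–Schwarz, it is therefore at most
$$\Big(\beta+\max_j\|\xi_h^j\|_{\Sigma_h}\Big)\min\big\{1,\|z_{V_{h+1}}(s_h,a_h)\|_{\Sigma_h^{-1}}\big\}.$$
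We have $\mathbb E\max_j\|\xi_h^j\|_{\Sigma_h}^2\le2Jd\sigma^2$. Thus (C.1) gives
$$\mathbb E[\mathrm{Regret}(K)]\le H+H\big(\beta+\sigma\sqrt{2Jd}\big)\sqrt{2K\Upsilon}=\widetilde{\mathcal O}\big(d^{3/2}H^{2+1/J}\sqrt K\big).$$
Substituting $T=HK$ and $M=2J$ completes the proof. □

## E. Lower Bounds

### E.1. Proof of Lemma 4.10

Index value functions by gates, with $n+1$ denoting the last step. Every state has the actions of $N_0$, and the links are nondecreasing. Hence $V_i(N_0)$ is the smallest value at each gate. The same holds at the last step, where also $V_{n+1}(L_x)=V_{n+1}(N_\ell)$.

Define the *rank*
$$R_i=\min\{j:V_i(L_x)\le V_i(N_j)\}.$$
We show by backward induction that it exists, and we track how it changes.

At gate $i$, put $D(s)=V_{i+1}(s)-V_{i+1}(N_0)\ge0$. The argument of the link equals $tV_{i+1}(N_0)$ plus the following score:

| drop | start | stay at $N_j$ | climb at $N_j$ | test $X$ | try |
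|---|---|---|---|---|---|
| $0$ | $\rho tD(N_1)$ | $tD(N_j)$ | $\rho tD(N_{j+1})$ | $\nu(X)D(N_\ell)$ | $\nu(X_i(x))D(L_x)$ |

To prove $R_i\le j$, it suffices to find an action at $N_j$ whose score is at least that of *try*.

1. If the gate is fatal or $R_{i+1}=0$, then *drop* works, so $R_i=0$. In particular $V_i(L_x)\le V_i(N_\ell)$.
2. If the gate is not fatal and $D(L_x)\le D(N_\ell)$, then *test $X_i(x)$* works at $N_\ell$. With case 1, this proves inductively that $V_i(L_x)\le V_i(N_\ell)$ at every gate. Thus $R_i\le\ell$.
3. If the gate is tame and $R_{i+1}=j\ge1$, then *stay* works at $N_j$, so $R_i\le j$.
4. If the gate is weak and $R_{i+1}=j\ge1$, then *climb* works at $N_{j-1}$, or *start* if $j=1$. So $R_i\le j-1$.

A fatal gate, or a tame run with $\ell$ weak gates, therefore brings the rank to $0$. By case 1 it stays $0$ at all earlier gates. Since $V_1(N_0)$ is the smallest value, $R_1=0$ means $V_1(L_x)=V_1(N_0)$. □

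### E.2. The Ladder Is Rarely Climbed

**Lemma E.1.** An episode that is at $N_0$ at the first gate reaches $N_\ell$ with probability at most $H\rho^\ell$, however its actions are chosen.

*Proof.* Give $N_j$ the potential $\rho^{\ell-j}$, and stop on reaching $N_\ell$. Every action below the top rung increases the expected potential by at most $\rho^\ell$. The final expected potential is thus at most $(n+1)\rho^\ell$. The top rung has potential $1$. □

### E.3. Proof of Theorem 4.1(b)

Take $v=n=\lfloor H/2\rfloor-1\ge H/4$, adding an idle first step if $H$ is odd. Let $\Gamma$ consist of the nonempty proper subsets of $[d]$, and let $X_i(x)=x_i$. Set
$$\rho=\min\{1/2,\ 3/\sqrt d\}\le d^{-1/7},\qquad\ell=\Big\lceil\sqrt{H/\log d}\Big\rceil\le2\sqrt{H/\log d}.$$

Draw the symbols of a secret password $x^*$ independently. Each symbol is

- a uniformly random singleton, with probability $1/4$;
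- the complement of a uniformly random singleton, with probability $1/4$;
- a uniformly random member of $\Gamma$, with probability $1/2$.

This law is invariant under complementation. Let $f$ accept only $x^*$, and let the true weights at gate $i$ be uniform on $x_i^*$. Then $V_1^*(s_1)=1$.

**Step 1: for a fixed query, each gate is fatal or weak with probability at least $1/22$.** We need a lower bound on the probability that a random symbol $X$ satisfies $\nu(X)\le\rho\max\{t,0\}$.

By complementation, $\nu(X)\le t/2$ with probability at least $1/2$. This settles the cases $t\le0$ and $\rho=1/2$. Assume now that $t>0$ and $\rho=3/\sqrt d$.

If $\|\nu\|_2\le2t$, at most $4d/9$ coordinates exceed $\rho t$. The singletons then contribute probability at least $5/36$.

If $\|\nu\|_2>2t$, consider a uniformly random subset $Y$ of $[d]$. Then $\nu(Y)=(t+S)/2$, where $S$ is a sum of the $\nu_j$ with independent random signs. We have $\mathbb ES^2=\|\nu\|_2^2$ and $\mathbb ES^4\le3\|\nu\|_2^4$. The Paley–Zygmund inequality and symmetry give
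$$\Pr(\nu(Y)<0)\ge\Pr\big(S<-\|\nu\|_2/2\big)\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac13=\tfrac3{32}.$$
Neither $\emptyset$ nor $[d]$ has negative weight, so conditioning on $Y\in\Gamma$ only increases this probability. The third type of symbol thus contributes at least $3/64>1/22$.

**Step 2: a fixed query hides almost every password.** Split the gates into $\lfloor n/(176\ell)\rfloor$ windows of $176\ell$ consecutive gates, ignoring any remainder. Consider two events for a window.

The first is that its earliest gate that is not tame exists and is wild. The complement of a wild symbol is fatal, so each gate is at least as likely to be fatal as wild. By independence across gates, this event has probability at most $1/2$.

The second is that fewer than $\ell$ of its gates are fatal or weak. By Step 1, their number has mean at least $8\ell$, and its variance is at most its mean. Chebyshev's inequality bounds the probability of this event by $8/49<1/4$.

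If neither event occurs, the window either contains a fatal gate or is a tame run with $\ell$ weak gates. Different windows are independent. Hence
$$\Pr(\text{the query does not hide }x^*)\le\eta:=(3/4)^{\lfloor n/(176\ell)\rfloor}.$$
By complementation, any fixed password equals $x^*$ with probability at most $2^{-n}\le\eta$.

**Step 3: coupling.** Run the learner on the instance with $f\equiv0$ and uniform mixture weights. This run is independent of $x^*$. Let $\mathcal B$ be the event that, in this run, at least one of the following happens:

- a planner call uses a query that does not hide $x^*$;
- a look-up or an episode touches the check state of $x^*$;
- an episode reaches $N_\ell$.

Step 2 and Lemma E.1 give $\Pr(\mathcal B)\le N(\eta+H\rho^\ell)$.

Outside $\mathcal B$, the run on the true instance with the same random coins is identical, for three reasons.

1. The features of the two instances differ only at the check state of $x^*$, so look-ups agree.
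2. Values after the check do not depend on $f$. For a query that hides $x^*$, Lemma 4.10 shows that $z_V$ is also the same at every check state. By backward induction, all planner answers agree.
3. The episodes use only transitions on which all base kernels agree, so they do not depend on the mixture weights.

No reward is received in such a run. Our choices of $\rho$ and $\ell$ give $\eta+H\rho^\ell\le Ce^{-c\sqrt{H\log d}}$. The bound holds on average over $x^*$, and therefore for some $x^*$. □

### E.4. Proof of Theorem 4.2

Index the two base kernels by $0$ and $1$. Use Definition 4.9 with $\Gamma=\{0,1\}$, $\rho=1/2$, $\ell=v$ and $n=2v^2$. Divide the gates into $v$ windows of length $2v$, and give every gate in window $i$ the set $\{x_i\}$.

**(a)** Look-ups require at most one evaluation of $f$. For planner calls, fix a query and a window $i$. We can find a bit $b$ such that every password with $x_i=b$ is hidden, as follows.

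If some gate in the window has $\nu_b\le0$ for some $b$, that gate is fatal for this bit. Otherwise, every gate is tame for both bits and weak for at least one. Some bit then has at least $v=\ell$ weak gates.

It follows that the query hides every password except possibly one, $x^\circ$, which can be computed from the query in polynomial time. By Lemma 4.10, all check states other than that of $x^\circ$ have the same value. By induction, at each earlier step all strings that are not prefixes of $x^\circ$ share one value.

A call is therefore answered by one evaluation of $f(x^\circ)$ and dynamic programming over the rungs, at most two lock states, and two values per level of the prefix tree. Each step takes linear combinations with coefficients from the input, so bit lengths stay polynomial.

**(b)** Given $f$, simulate the algorithm for $t(H)$ steps. Accept if an episode writes a satisfying assignment. Stop and reject if an episode reaches $N_\ell$ first, or if time runs out. Until one of these events, the simulation needs no knowledge of the mixture weights.

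An unsatisfiable formula is never accepted. If $x^*$ satisfies $f$, the simulation is faithful to the MDP whose weights in window $i$ are concentrated on $x_i^*$. That MDP has optimal value $1$, so the algorithm receives a reward with probability at least $9/10$. To do so it must write a satisfying assignment or reach $N_\ell$.

By Lemma E.1, we therefore accept with probability at least $9/10-t(H)H2^{-v}$. Since $H=\Theta(v^2)$, this exceeds $1/2$ for large $v$ whenever $t(H)=2^{o(\sqrt H)}$. The simulation takes time $t(H)\,\mathrm{poly}(v)$, and both conclusions follow. □

### E.5. Proof of Proposition 4.4

Index the base kernels by $(i,b)\in[n]\times\{0,1\}$. The agent first writes $x\in\{0,1\}^n$. At step $n+1$ it chooses either a public action $a\in\{0,1\}^n$ or the action *try*, and moves to a winning or a losing state. The winning state pays $1$ at the last step.

Under kernel $(i,b)$, the winning probabilities of $a$ and of *try* are, respectively,
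$$\frac12+\frac12\Big(a_i-\frac1n\sum_ja_j\Big)\qquad\text{and}\qquad\frac12+\frac{f(x)}2\Big(\mathbf 1\{x_i=b\}-\frac34\Big).$$
Draw $x^*$ uniformly and let $f$ accept only $x^*$. Let the true weights be uniform on $\{(i,x_i^*):i\in[n]\}$. Then *try* at $x^*$ wins with probability $5/8$, and every other choice wins with probability $1/2$.

Fix $\nu\in\Delta_{2n}$. Write $\nu_{i,b}=\bar\nu_iq_i(b)$, where $\bar\nu\in\Delta_n$ and each $q_i\in\Delta_2$. Let $\gamma$ be the total variation distance between $\bar\nu$ and the uniform distribution.

Under $\nu$, the best public action has value $(1+\gamma)/2$. The action *try* at $x^*$ does better only if $\sum_i\bar\nu_iq_i(x_i^*)>3/4+\gamma$, which implies
$$\frac1n\sum_iq_i(x_i^*)>\frac34 .$$
The terms are independent, lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality, this event has probability at most $e^{-n/8}$. If it occurs for no sample in a query, that query has the same value functions as when $f\equiv0$.

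Now couple, as in Appendix E.3, with the run on the instance with $f\equiv0$ and uniform weights. The runs agree unless some sample causes the event above, or some call, look-up or episode touches the state $x^*$. This has probability at most $N(e^{-n/8}+2^{-n})\le2Ne^{-n/8}$.

Hence, for some fixed $x^*$, the learner ever writes $x^*$ with probability at most $2Ne^{-n/8}$. Each of its episodes then has expected return at most $\frac12+\frac18\cdot2Ne^{-n/8}$, while the optimal value is $\frac58$. □
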